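# Turning of the Gradient in the Steepest Descent with Curvature System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a smooth strongly convex function with condition number at most $\kappa$ on a real Hilbert space of dimension at least two. Along the steepest descent with curvature system (SDC) of Alvarez and Cabot, the norm of the gradient decays exactly like $e^{-t}$. We study its direction. We prove that, in time $T$, the gradient turns by an angle of at most

$$\sqrt{T\,[\,2+\log(1+\kappa(e^T-1))\,]}.$$

In the plane, the same bound holds for the net winding. There, it is attained asymptotically within a factor $0.99$ when $\kappa\min\{T,1\}\to+\infty$, and with the factor $1$ if moreover $T=o(\log\kappa)$. In particular, the shortest time in which the gradient can be reversed is asymptotic to $\pi^2/\log\kappa$. More generally, on the time scale $1/\log\kappa$, the set of all possible direction curves converges to the set of spherical curves of Dirichlet energy at most one. We also compute the supremum of the total curvature of a trajectory on $[0,T]$. For nonsmooth convex functions, we characterize the behavior of the steepest descent velocity to the left of any positive time at which the speed has a nonzero left limit.

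**Key Words.** Gradient-like systems, convex optimization, worst-case analysis, spiraling trajectories, convex interpolation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two, $\mathbb S$ is its unit sphere, and $\angle(\cdot,\cdot)\in[0,\pi]$ is the angular distance on $\mathbb S$. In order to minimize a smooth function $\Phi:H\to\mathbb R$, Alvarez and Cabot (Ref. 1) proposed the system

$$\text{(SDC)}\qquad \dot x+\lambda(x)\nabla\Phi(x)=0,\qquad \lambda(x)=\frac{|\nabla\Phi(x)|^2}{\langle\nabla^2\Phi(x)\nabla\Phi(x),\nabla\Phi(x)\rangle}.$$

Their main decay property can be written

$$\nabla\Phi(x(t))=e^{-t}\,|\nabla\Phi(x_0)|\,u(t),\qquad u(t)\in\mathbb S. \tag{1}$$

The continuous Newton method satisfies (1) with a constant $u$. Remark 3.2 of Ref. 1 points out this difference, and warns that (SDC) may retain some of the instability of the steepest descent direction.

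Our aim is to find out how far (1) can be strengthened, that is, what convexity imposes on $u$. The trajectories of (SDC) are reparametrized trajectories of

$$\text{(SD)}\qquad \dot x+\nabla\Phi(x)=0.$$

Thus, the question is also how much speed a convex gradient flow must lose in order to turn.

For a convex quadratic, $\langle u(0),u(t)\rangle\ge e^{-t}$ whatever the conditioning, so the gradient never turns by a right angle. One might hope for a similar scale-invariant estimate in general. We show that there is none, and that the loss is logarithmic in the condition number $\kappa$. Set

$$B(T,\kappa)=\log\bigl(1+\kappa(e^T-1)\bigr)\le T+\log\kappa .$$

For smooth strongly convex functions, we prove the following.

(a) The angle between $u(0)$ and $u(T)$ is at most $\sqrt{T(2+B)}$. In the plane, so is the net winding of $u$ (Theorem 3.1).

(b) In finite dimension, every smooth curve $u:[0,T]\to\mathbb S$ with speed at most $\omega$ occurs exactly in (1), for a condition number at most $e^{\omega^2T}$ times a polynomial factor (Theorem 4.1).

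(c) As $\kappa\min\{T,1\}\to+\infty$, the largest winding in the plane is at least $(0.99-o(1))\sqrt{TB}$. It is asymptotic to $\sqrt{TB}$ if also $T=o(\log\kappa)$ (Theorem 5.1). Hence, the gradient can be reversed while losing only a fraction $(\pi^2+o(1))/\log\kappa$ of its norm, and the constant $\pi^2$ is optimal in every $H$.

(d) On a fixed bounded interval, the uniform limits of the curves $s\mapsto u(s/\log\kappa)$ as $\kappa\to+\infty$ are exactly the spherical curves $\gamma$ with $\int|\gamma'|^2\le1$ (Theorem 5.2).

The length of $u$ behaves quite differently: its supremum on $[0,T]$ is $T(\kappa-1)/(2\sqrt\kappa)$ (Proposition 5.1). In Section 6, we turn to nonsmooth convex functions. Just before a positive time at which the speed has a nonzero left limit, the velocity follows a curve of finite Dirichlet energy in logarithmic time, and every such curve occurs.

The closest earlier work concerns Thom's gradient conjecture on the convergence of secants, proved for analytic functions by Kurdyka, Mostowski, and Parusiński (Ref. 2). Convex counterexamples are due to Daniilidis, Ley, and Sabourau (Ref. 3) and to Bolte and Pauwels (Ref. 4). Daniilidis, Haddou, and Ley (Ref. 5) obtain spiraling trajectories for a convex function comparable to $|x|^p$, $p>10$, by rotating ellipses while shrinking them exponentially. A planar function whose gradient turns slowly across many scales appears also in the recent lower bound of Jeong and Hong for gradient descent (Ref. 6). Our examples spread the turning over many scales in the same way. The length of convex gradient trajectories is estimated in Refs. 7–8. Durand-Cartagena and Lemenant (Ref. 9) realize sufficiently regular, strongly self-contracted curves as gradient trajectories of $\mathscr C^1$ convex functions, by choosing a rapidly decreasing speed and applying an extension theorem. We borrow this strategy, but we have to make the decrease as slow as possible and to control the Hessian. To our knowledge, the bound (a), its sharpness, and the two characterizations by the Dirichlet energy are new.

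## 2. Preliminaries

**2.1. Direction Curves.** For $\kappa\ge1$, let $\mathcal F_\kappa(H)$ be the set of $\mathscr C^\infty$ functions $\Phi:H\to\mathbb R$ such that

$$\mu I\le\nabla^2\Phi\le LI\quad\text{on }H,\qquad\text{for some }0<\mu\le L\le\kappa\mu .$$

Let $\Phi\in\mathcal F_\kappa(H)$ and $\nabla\Phi(x_0)\ne0$. By Theorem 3.1 of Ref. 1, (SDC) has a unique solution on $[0,+\infty)$ starting at $x_0$, and (1) holds. We write $g(t)=\nabla\Phi(x(t))$, call $u=g/|g|$ a *direction curve*, and denote by $\mathcal U_\kappa(H)$ the set of all these curves.

Multiplying $\Phi$ by a positive constant does not change (SDC). If $H_0$ is a closed subspace of $H$, then $\mathcal U_\kappa(H_0)\subset\mathcal U_\kappa(H)$: it suffices to add $\mu|\cdot|^2/2$ in the orthogonal variables.

If $\Phi$ is quadratic with Hessian $A$, then $g(t)=e^{-sA}g(0)$ for some $s\ge0$. Since $e^{-sA}\ge e^{-2sA}$, we get $\langle g(0),g(t)\rangle\ge|g(t)|^2$, which is the estimate quoted in Section 1.

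**2.2. Convex Interpolation.** We use the following result of Azagra, Le Gruyer, and Mudarra (Ref. 10, Proposition 2.1 and Theorem 2.4). For finite sets, see also Ref. 11.

**Theorem 2.1.** Let $\Gamma\subset H$ be nonempty, $F:\Gamma\to\mathbb R$, $G:\Gamma\to H$, and $M>0$. There exists a convex function on $H$, with $M$-Lipschitz gradient, whose value and gradient on $\Gamma$ are $F$ and $G$, if and only if

$$F(z')-F(z)-\langle G(z),z'-z\rangle\ge\frac{|G(z')-G(z)|^2}{2M},\qquad \forall z,z'\in\Gamma. \tag{2}$$

## 3. Upper Bound on the Turning

**3.1. Energy Inequality.** We observe the trajectory from a point lying ahead of it, and we monitor the quotient of the function gap by the distance. Quotients of this kind serve as control functions in Ref. 2. The resulting logarithm is akin to the one in last-iterate estimates for subgradient methods (Ref. 12).

**Lemma 3.1.** Let $y$ and $f$ be locally Lipschitz functions on an interval, with values in $H\setminus\{0\}$ and $(0,+\infty)$ respectively. Suppose that, almost everywhere,

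$$\dot y=-\lambda g,\qquad \dot f=-\lambda|g|^2,\qquad f\le\langle g,y\rangle,$$

for some $\lambda(t)>0$ and $g(t)\in H$. Set

$$r=|y|,\qquad w=y/r,\qquad m=f/r,\qquad \tau=-\log r .$$

Then, almost everywhere,

$$\dot\tau>0,\qquad m\le\langle g,w\rangle,\qquad |\dot w|^2/\dot\tau\le-\dot m/m. \tag{3}$$

In particular, $m$ is nonincreasing and, for $t_1\le t_2$,

$$\Bigl(\int_{t_1}^{t_2}|\dot w|\,dt\Bigr)^2\le[\tau(t_2)-\tau(t_1)]\,\log\frac{m(t_1)}{m(t_2)}. \tag{4}$$

**Proof.** Let $\varphi$ be the angle between $g$ and $w$. By hypothesis, $0<m\le|g|\cos\varphi$. Decomposing $\dot y$ along $w$ and $w^\perp$, we find

$$\dot\tau=\lambda|g|\cos\varphi/r>0,\qquad |\dot w|=\dot\tau\tan\varphi .$$

Moreover,

$$-\dot f/f\ge\lambda|g|/(r\cos\varphi)=\dot\tau/\cos^2\varphi .$$

Hence,

$$-\dot m/m=-\dot f/f-\dot\tau\ge\dot\tau\tan^2\varphi=|\dot w|^2/\dot\tau .$$

The Cauchy–Schwarz inequality gives (4). $\square$

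**3.2. Application to SDC.** The convenient point of observation lies one gradient step beyond $x(T)$.

**Theorem 3.1.** Let $u\in\mathcal U_\kappa(H)$ and $T>0$. Then,

$$\angle(u(0),u(T))\le\sqrt{T\,[2+B(T,\kappa)]}. \tag{5}$$

If $H=\mathbb R^2$ and $u=(\cos\theta,\sin\theta)$ with $\theta$ continuous, the same bound holds for $|\theta(T)-\theta(0)|$.

**Proof.** Multiply $\Phi$ by a constant so that $|g(t)|=e^{T-t}$. For $t\in[0,T]$, set

$$y(t)=x(t)-x(T)+g(T)/L,\qquad f(t)=\Phi(x(t))-\Phi(x(T))+1/L .$$

Apply (2) to $\Phi$, with $z=x(t)$, $z'=x(T)$, and $M=L$. Expanding the square, we get

$$\langle g(t),y(t)\rangle\ge\Phi(x(t))-\Phi(x(T))+\frac{|g(t)|^2+1}{2L}\ge f(t)>0 .$$

Thus, Lemma 3.1 applies, with

$$r(T)=1/L,\qquad m(T)=1,\qquad w(T)=u(T).$$

Since $\lambda\le1/\mu$, we have $r(0)\le1/L+(e^T-1)/\mu$. Together with (3), this yields

$$\tau(T)-\tau(0)\le B,\qquad 1\le m(t)\le e^{T-t}\cos\varphi(t), \tag{6}$$

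where $\varphi=\angle(u,w)<\pi/2$. As $\log\cos\varphi\le-\varphi^2/2$, we have $\log m(0)\le T-\varphi(0)^2/2$. By (4) and the Cauchy–Schwarz inequality,

$$\varphi(0)+\int_0^T|\dot w|\,dt\le\varphi(0)+\sqrt{B\,[T-\varphi(0)^2/2]}\le\sqrt{T(2+B)} .$$

This proves (5).

In the plane, let $\vartheta$ be the continuous argument of $w$ with $\vartheta(T)=\theta(T)$. Since $\varphi<\pi/2$ throughout, $|\theta-\vartheta|=\varphi$ on $[0,T]$. Therefore, $|\theta(T)-\theta(0)|\le\varphi(0)+\int_0^T|\dot w|\,dt$. $\square$

**Remark 3.1.** In the plane, $\limsup_{t\to+\infty}|\theta(t)|/t\le1$, whatever $\kappa$. So, a scale-invariant restriction on the direction does survive in the long run.

## 4. Prescribing the Direction of the Gradient

**4.1. Candidate Trajectories.** Inequality (3) suggests using the logarithm of the length scale as a parameter, and letting the gradient norm decay at a rate close to the square of the turning rate.

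Consider an interval with right endpoint $S$. On it, take a $\mathscr C^1$ curve $v$ with values in $\mathbb S$, and a bounded $\mathscr C^1$ function $t(\cdot)$ with derivative $q>0$. Define

$$X(\sigma)=\int_\sigma^Se^{-\rho}v(\rho)\,d\rho,\qquad G(\sigma)=e^{-t(\sigma)}v(\sigma),\qquad F(\sigma)=\int_\sigma^Se^{-\rho-t(\rho)}\,d\rho. \tag{7}$$

These are the intended position, gradient, and value. Note that $F'=\langle G,X'\rangle$. Put

$$D(\sigma_1,\sigma_2)=F(\sigma_1)-F(\sigma_2)-\langle G(\sigma_2),X(\sigma_1)-X(\sigma_2)\rangle .$$

Whenever $\sigma<\sigma+h$ both belong to the interval, substitution gives

$$D(\sigma,\sigma+h)\ge\int_\sigma^{\sigma+h}e^{-\rho}\bigl[e^{-t(\rho)}-e^{-t(\sigma+h)}\bigr]d\rho\ge0, \tag{8}$$

$$D(\sigma+h,\sigma)=e^{-\sigma-t(\sigma)}J(\sigma,h), \tag{9}$$

where

$$J(\sigma,h)=\int_0^he^{-y}\bigl[\langle v(\sigma),v(\sigma+y)\rangle-e^{t(\sigma)-t(\sigma+y)}\bigr]dy .$$

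So, compatibility with convexity depends only on the sign of $J$.

**Lemma 4.1.** The inequality

$$J(\sigma,h)\ge\eta\,q(\sigma)(1-e^{-h})^2 \tag{10}$$

holds for all such $\sigma$ and $h$ in each of the following cases.

(i) $q\le1$ is constant and $|v'|^2\le(1-\epsilon)q/(1+q)$, with $0<\epsilon<1$. Here, $\eta=\epsilon/2$.

(ii) $q$ is locally Lipschitz, $q\le\delta$, $|q'|\le\delta q$, and $|v'|^2\le(1-6\delta)q$, with $0<\delta<1/6$. Here, $\eta=\delta/8$.

(iii) $q\le1$ is constant and $v(\sigma)=(\cos b\sigma,\sin b\sigma)$, with $b=0.99\sqrt q$. Here, $\eta=1/8000$.

**Proof.** We use the following sign principle. Suppose that $\psi$ is first nonnegative and then nonpositive on $[0,h_0)$, where $h_0\le+\infty$, and that $\int_0^{h_0}e^{-y}\psi\ge0$. Then, $\int_0^he^{-y}\psi\ge0$ for all $h\le h_0$. We also use

$$\int_0^hye^{-2y}dy\ge\frac12\int_0^h(1-e^{-2y})e^{-2y}dy\ge\frac{(1-e^{-h})^2}{8}. \tag{11}$$

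(i) Let $b^2=(1-\epsilon)q/(1+q)$. Since $\langle v(\sigma),v(\sigma+y)\rangle\ge1-b^2y^2/2$, the bracket in $J$ is at least $\psi(y)+\epsilon(1-e^{-qy})$, where

$$\psi(y)=(1-\epsilon)(1-e^{-qy})-b^2y^2/2 .$$

This function is concave, vanishes at $0$, and satisfies $\int_0^\infty e^{-y}\psi=0$. The sign principle and the inequality $1-e^{-qy}\ge q(1-e^{-y})$ give (10).

(ii) We have

$$1-e^{t(\sigma)-t(\sigma+y)}=\int_0^yq(\sigma+z)e^{t(\sigma)-t(\sigma+z)}dz\ge q(\sigma)\int_0^ye^{-2\delta z}dz\ge q(\sigma)\,ye^{-\delta y},$$

$$1-\langle v(\sigma),v(\sigma+y)\rangle\le(1-6\delta)\,q(\sigma)\,y^2e^{\delta y}/2 .$$

Hence, the bracket is at least $q(\sigma)[\psi(y)+\delta ye^{-y}]$, where

$$\psi(y)=(1-\delta)ye^{-\delta y}-(1-6\delta)y^2e^{\delta y}/2 .$$

This function changes sign once, from positive to negative. Moreover,

$$\int_0^\infty e^{-y}\psi=\frac{1-\delta}{(1+\delta)^2}-\frac{1-6\delta}{(1-\delta)^3}\ge0,$$

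because the first fraction is at least $(1-\delta)^3$ and $1-6\delta\le(1-\delta)^6$. We conclude by the sign principle and (11).

(iii) Let $p=0.999q$ and $\psi(y)=\cos by-e^{-py}$. The bracket equals $\psi(y)+e^{-py}-e^{-qy}$, which is at least $\psi(y)+0.001\,qye^{-y}$. By (11), it suffices to prove that $\int_0^he^{-y}\psi\ge0$.

Let $h_0=3\pi/(2b)$. The local minima of

$$\int_0^he^{-y}\cos by\,dy=\frac{1+e^{-h}(b\sin bh-\cos bh)}{1+b^2}$$

occur at $h_0+2\pi k/b$, and their values increase with $k$. So, for $h\ge h_0$, this integral is at least $(1-be^{-h_0})/(1+b^2)$. Since $b^{-1}e^{-3\pi/(2b)}$ increases on $(0,1]$ and $e^{-3\pi/2}<0.009$, we have

$$(1+p)be^{-h_0}\le0.018\,b^2\le0.0189\,q=p-b^2 .$$

Equivalently, $(1-be^{-h_0})/(1+b^2)\ge1/(1+p)$. This settles the case $h\ge h_0$.

On $[0,\pi/(2b))$, the function $\psi$ has the sign of $\log\cos by+py$, which is concave and vanishes at $0$. On $[\pi/(2b),h_0]$, it is negative. The sign principle settles the case $h\le h_0$. $\square$

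**4.2. Smooth Realization.** We now extend the data (7) to a smooth function with a controlled condition number.

**Proposition 4.1.** Let $H=\mathbb R^n$, and let $v$ and $t(\cdot)$ be of class $\mathscr C^\infty$ on a compact interval $[0,S]$, with $t(0)=0$ and $t(S)=T$. Assume that

$$0<q_-\le q\le q_+\le1,\qquad |v'|^2\le q_+,$$

and that (10) holds with some $\eta\in(0,1/2]$. Then, $v\circ t^{-1}$ is the restriction to $[0,T]$ of an element of $\mathcal U_\kappa(\mathbb R^n)$, where

$$\kappa=20\,q_+e^{S-T}/(\eta q_-)^2. \tag{12}$$

**Proof.** *Step 1. Extension with a Lipschitz gradient.* Set $\mu=\eta q_-$. Fix $0\le\sigma<\sigma+h\le S$, denote by $\Delta$ the increment between these two parameters, and put

$$E=e^{-\sigma-t(\sigma)}(1-e^{-h})^2 .$$

For $0\le y\le h$, the inequalities $q_-\le q\le1$ give

$$e^{-t(\sigma+y)}-e^{-t(\sigma+h)}\ge q_-e^{-t(\sigma)}(e^{-y}-e^{-h}).$$

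So, the integral in (8) is at least $q_-E/2$. With (9) and (10), we obtain

$$D(\sigma,\sigma+h)\ge\mu E,\qquad D(\sigma+h,\sigma)\ge\mu E. \tag{13}$$

The sum of the two left-hand sides is $\langle\Delta G,\Delta X\rangle$, so that $X$ is injective. Let $\Gamma=X([0,S])$.

The function $\sigma-t(\sigma)$ is nondecreasing, from $0$ to $S-T$. Hence,

$$|\Delta X|^2\le e^{-2\sigma}(1-e^{-h})^2\le E .$$

For the same reason, $2t(\rho)\ge t(\sigma)+\rho-(S-T)$ when $\rho\ge\sigma$. Since $|G'|^2=e^{-2t}(q^2+|v'|^2)\le2q_+e^{-2t}$, it follows that

$$|\Delta G|^2\le2q_+e^{S-T-t(\sigma)}\Bigl(\int_\sigma^{\sigma+h}e^{-\rho/2}d\rho\Bigr)^2\le8q_+e^{S-T}E .$$

Consider on $\Gamma$ the data $F-\mu|X|^2/2$ and $G-\mu X$. By (13), the left-hand side of (2) for these data is at least $\mu E/2$, for either order of the two points. On the other hand,

$$|\Delta G-\mu\Delta X|^2\le(16q_+e^{S-T}+2\mu^2)E\le17q_+e^{S-T}E .$$

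Thus, (2) holds with $M=17q_+e^{S-T}/\mu$. Apply Theorem 2.1 and add back $\mu|\cdot|^2/2$. We get a function $\Phi_0$ with Lipschitz gradient such that

$$\Phi_0(X)=F,\qquad\nabla\Phi_0(X)=G,\qquad \mu I\le\nabla^2\Phi_0\le LI\quad\text{a.e.},$$

where $L=\mu+M$ satisfies $L/\mu\le18q_+e^{S-T}/\mu^2$.

*Step 2. Smooth model near $\Gamma$.* Put $P=G'-\mu X'$. Then,

$$\langle P,X'\rangle=qe^{-\sigma-t(\sigma)}-\mu e^{-2\sigma}>0 .$$

Adding the two inequalities (2) just verified, dividing by $h^2$, and letting $h\to0$, we get $|P|^2\le M\langle P,X'\rangle$. Therefore, the symmetric matrix

$$A(\sigma)=\mu I+PP^{\top}/\langle P,X'\rangle$$

is smooth in $\sigma$ and satisfies $\mu I\le A\le LI$ and $AX'=G'$.

Extend $v$ and $t(\cdot)$ smoothly to a slightly larger interval on which $X$ is still an embedding, and extend $F,G,A$ by the same formulas. In a tubular neighborhood of this arc, define the smooth function

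$$\Phi_1(X(\sigma)+\nu)=F(\sigma)+\langle A(\sigma)\nu,\nu\rangle/2,\qquad\nu\perp X'(\sigma).$$

As $G$ is parallel to $X'$ and $F'=\langle G,X'\rangle$, we have $\nabla\Phi_1(X)=G$. Differentiation gives $\nabla^2\Phi_1(X)X'=G'=AX'$. The symmetric matrices $\nabla^2\Phi_1(X)$ and $A$ also have the same quadratic form on $(X')^\perp$. Hence, they are equal.

*Step 3. Gluing.* Let $d$ be a regularized distance to $\Gamma$ (Ref. 13, Chapter VI, Theorem 2). It is smooth off $\Gamma$, comparable to the distance to $\Gamma$, and satisfies $|\nabla d|\le C$ and $|\nabla^2d|\le C/d$. The function $R=\Phi_1-\Phi_0$ has a Lipschitz gradient near $\Gamma$ and vanishes on $\Gamma$ together with its gradient. So, $|R|\le Cd^2$ and $|\nabla R|\le Cd$ near $\Gamma$.

Take a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$. For large $k$, set

$$\chi=\zeta(k^{-1}\log d),\qquad \Phi_2=\Phi_0+\chi R,$$

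with $\chi=1$ on $\Gamma$. Since $d|\nabla\chi|+d^2|\nabla^2\chi|=O(1/k)$,

$$\nabla^2\Phi_2=(1-\chi)\nabla^2\Phi_0+\chi\nabla^2\Phi_1+O(1/k)\qquad\text{a.e.}$$

The support of $\chi$ shrinks to $\Gamma$. So, for any $\epsilon>0$, the eigenvalues of $\nabla^2\Phi_2$ lie a.e. in $[\mu-\epsilon,L+\epsilon]$ when $k$ is large. Moreover, $\Phi_2=\Phi_1$ on an open neighborhood $V$ of $\Gamma$.

We finish with the smoothing device of Ref. 14. Take $\xi\in\mathscr C_c^\infty(V)$ equal to $1$ near $\Gamma$, let $\widetilde\Phi_2$ be a mollification of $\Phi_2$, and set

$$\Phi=\widetilde\Phi_2+\xi\,(\Phi_2-\widetilde\Phi_2).$$

The first term obeys the Hessian bounds of $\Phi_2$. The second is smooth and tends to $0$ in $\mathscr C^2$ with the radius of mollification. If $\epsilon$ and this radius are small, then $\Phi\in\mathcal F_\kappa(\mathbb R^n)$ with $\kappa$ given by (12), and $\Phi=\Phi_1$ near $\Gamma$.

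Finally, the coefficient of (SDC) at $X(\sigma)$ is

$$\lambda=|X'|^2/\langle G',X'\rangle=e^{t(\sigma)-\sigma}/q .$$

Thus, $X'/q=-\lambda G$. This says that $X\circ t^{-1}$ solves (SDC), and its direction curve is $v\circ t^{-1}$. $\square$

**Theorem 4.1.** Let $H=\mathbb R^n$, and let $u:[0,T]\to\mathbb S$ be of class $\mathscr C^\infty$ with $|\dot u|\le\omega$. Then, $u$ is the restriction of an element of $\mathcal U_\kappa(\mathbb R^n)$, with

$$\kappa=220\,(1+2\omega^2)(2+\omega^2T)^2\,e^{\omega^2T}.$$

On the other hand, if an element of $\mathcal U_\kappa(\mathbb R^2)$ equals $(\cos\omega t,\sin\omega t)$ on $[0,T]$, then $\kappa\ge e^{(\omega^2-1)T-2}$.

**Proof.** Choose

$$\epsilon=1/(2+\omega^2T),\qquad 1/q=1+\omega^2/(1-\epsilon),\qquad t(\sigma)=q\sigma,\qquad v(\sigma)=u(q\sigma).$$

Then,

$$|v'|^2\le\omega^2q^2=(1-\epsilon)q(1-q)\le(1-\epsilon)q/(1+q),$$

so that Lemma 4.1(i) applies. We have $1/q\le1+2\omega^2$ and, with $S=T/q$,

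$$S-T=\omega^2T/(1-\epsilon)\le\omega^2T+1 .$$

The first assertion follows from (12), since $80e<220$. For the second, Theorem 3.1 gives $\omega^2T^2\le T(2+T+\log\kappa)$. $\square$

## 5. Sharp Estimates

**5.1. Winding and Reversal Time.** Let $W(T,\kappa)$ be the supremum of the net winding $|\theta(T)-\theta(0)|$ over $\mathcal U_\kappa(\mathbb R^2)$.

**Theorem 5.1.** Let $T$ and $\kappa$ vary so that $\kappa\min\{T,1\}\to+\infty$. Then,

$$0.99-o(1)\le\frac{W(T,\kappa)}{\sqrt{T\,B(T,\kappa)}}\le1+o(1).$$

If moreover $T/\log\kappa\to0$, this ratio tends to $1$.

**Proof.** Set $N=\log(\kappa\min\{T,1\})$. Considering separately $T\le1$ and $T\ge1$, we see that $B=N+T+O(1)$. In particular, $B\to+\infty$, and the upper bound follows from Theorem 3.1.

Fix $\epsilon\in(0,1)$ and take

$$S=T+(1-\epsilon)N,\qquad q=T/S,\qquad t(\sigma)=q\sigma,\qquad v(\sigma)=(\cos b\sigma,\sin b\sigma),$$

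where either $b=0.99\sqrt q$ or $b^2=(1-\epsilon)q/(1+q)$. By Lemma 4.1, inequality (10) holds in both cases, with $\eta$ depending only on $\epsilon$. Since $1/q\le(1+N)/\min\{T,1\}$, the condition number (12) is at most

$$20\,\eta^{-2}(1+N)e^{-\epsilon N}\kappa .$$

This is less than $\kappa$ for large $N$, and then $W(T,\kappa)\ge bS$.

The first choice of $b$ gives $W\ge0.99\sqrt{TS}$. The second gives $W\ge\sqrt{(1-\epsilon)TS/(1+q)}$. If $T/\log\kappa\to0$, then $T/N\le\max\{1/N,\,T/\log\kappa\}\to0$, so that $q\to0$. As $\liminf S/B\ge1-\epsilon$ and $\epsilon$ is arbitrary, both lower bounds follow. $\square$

**Corollary 5.1.** For $\alpha\in(0,\pi]$, let $T_\alpha(\kappa)$ be the infimum of the times $T$ such that $\angle(u(0),u(T))\ge\alpha$ for some $u\in\mathcal U_\kappa(H)$. Then,

$$\lim_{\kappa\to+\infty}T_\alpha(\kappa)\log\kappa=\alpha^2 .$$

**Proof.** For $T=c/\log\kappa$ with $c>0$, both $TB$ and $T(2+B)$ tend to $c$. If $c<\alpha^2$, then (5) excludes all times up to $T$ when $\kappa$ is large. If $c>\alpha^2$, then $W(T,\kappa)>\alpha$ when $\kappa$ is large. So, some planar direction curve has turned by exactly $\alpha$ before time $T$, and we embed it in $H$. $\square$

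**Remark 5.1.** We have not determined the exact planar constant when $T$ is comparable to $\log\kappa$ or larger. Theorem 5.1 only places it between $0.99$ and $1$.

**5.2. Limit Set of the Direction Curves.** Corollary 5.1 identifies $1/\log\kappa$ as the critical time scale. We now describe all the motions that are possible on this scale. Fix $a>0$ and define

$$\mathcal V_\kappa=\{\,s\in[0,a]\mapsto u(s/\log\kappa)\;:\;u\in\mathcal U_\kappa(H)\,\},$$

$$\mathcal E=\Bigl\{\gamma:[0,a]\to\mathbb S\ \text{ absolutely continuous}\;:\;\int_0^a|\gamma'|^2ds\le1\Bigr\}.$$

The set $\mathcal E$ is a spherical analog of the limit set in Strassen's law of the iterated logarithm (Ref. 15).

**Theorem 5.2.** As $\kappa\to+\infty$, the Hausdorff distance between $\mathcal V_\kappa$ and $\mathcal E$, for the uniform metric, tends to $0$.

**Proof.** Write $N=\log\kappa$ and $T=a/N$. We take $\kappa\ge3$ so large that $T\le1/2$. Then, $B(T,\kappa)\le N$.

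*Step 1. Localized form of Theorem 3.1.* Let $u\in\mathcal U_\kappa(H)$, and keep the notation of the proof of that theorem. We claim that, for $0\le t_1\le t_3\le T$,

$$\angle(u(t_1),u(t_3))\le\sqrt{[\tau(t_3)-\tau(t_1)]\,(t_3-t_1)}+\epsilon_N, \tag{14}$$

where

$$\epsilon_N=2\sqrt{2a/N}+\sqrt a\,N^{-1/4}+\bigl(2Ne^{-\sqrt N}\bigr)^{1/2}\to0 .$$

By (6), $\angle(u,w)\le\sqrt{2T}$ on $[0,T]$, which accounts for the first term of $\epsilon_N$. By (4) and (6), the length of $w$ is at most $\sqrt a\,N^{-1/4}$ on any interval where $\tau$ increases by at most $\sqrt N$. This proves (14) if $\tau(t_3)-\tau(t_1)\le\sqrt N$.

Otherwise, choose $t_2\in(t_1,t_3)$ with $\tau(t_3)-\tau(t_2)=\sqrt N$. It remains to estimate $w$ on $[t_1,t_2]$. Since $-\dot f\ge-|g|\dot r$ and $|g|$ decreases,

$$f(t_2)\ge|g(t_3)|\,[r(t_2)-r(t_3)],\qquad\text{that is,}\qquad m(t_2)\ge|g(t_3)|\,(1-e^{-\sqrt N}).$$

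As $m(t_1)\le|g(t_1)|$, we get

$$\log[m(t_1)/m(t_2)]\le t_3-t_1+2e^{-\sqrt N}.$$

Inserting this in (4) and using $\tau(T)-\tau(0)\le N$ proves the claim.

*Step 2. Every element of $\mathcal V_\kappa$ is close to $\mathcal E$.* Divide $[0,T]$ into $k$ equal intervals, and let $Np_i$ be the increment of $\tau$ on the $i$th one. Then, $\sum p_i\le1$. By (14), the angular oscillation of $u$ on the $i$th interval is at most $\sqrt{ap_i/k}+\epsilon_N$.

Let $\gamma$ interpolate $u(\cdot/N)$ at the points $ia/k$ by minimizing geodesics of constant speed. The uniform distance between these two curves is at most $2(\sqrt{a/k}+\epsilon_N)$. By the Minkowski inequality,

$$\|\gamma'\|_{L^2}\le1+k\epsilon_N/\sqrt a=:c^{-1/2}.$$

The curve $s\mapsto\gamma(cs)$ belongs to $\mathcal E$ and lies within $\sqrt{a(1-c)/c}$ of $\gamma$. None of these bounds depends on $u$. We let $N\to+\infty$ and then $k\to+\infty$.

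*Step 3. Every element of $\mathcal E$ is close to $\mathcal V_\kappa$.* For large $k$, the geodesic interpolant of an element of $\mathcal E$ belongs to $\mathcal E$, approximates it within $2\sqrt{a/k}$, and lies in a subspace of dimension at most $k+1$. By invariance under isometries, it suffices to treat $H=\mathbb R^n$.

Then, $\mathcal E$ is compact. The smooth spherical curves of energy less than $1$ are dense in it, as one sees by slowing down, mollifying, and normalizing. It is therefore enough to prove that each such curve $\gamma$ belongs to $\mathcal V_\kappa$ for all large $\kappa$.

Choose $\delta\in(0,1/6)$ so small that

$$p=\delta+|\gamma'|^2/(1-6\delta)\qquad\text{satisfies}\qquad \Lambda:=\int_0^ap\,ds<1 .$$

Define $t(\sigma)$ on $[0,S]$, with $S=\Lambda N$, by

$$\sigma=N\int_0^{Nt(\sigma)}p\,ds,$$

and set $v(\sigma)=\gamma(Nt(\sigma))$. With $p$, $p'$, and $\gamma'$ evaluated at $Nt(\sigma)$, we have

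$$q=\frac1{N^2p},\qquad\frac{|q'|}{q}=\frac{|p'|}{Np^2},\qquad|v'|^2=\frac{q\,|\gamma'|^2}{p}\le(1-6\delta)q .$$

For large $N$, Lemma 4.1(ii) and Proposition 4.1 apply, with $q_\pm$ of order $N^{-2}$. The condition number (12) is $O(N^2e^{\Lambda N})$, which is eventually less than $e^N=\kappa$. $\square$

**5.3. Total Curvature.** The vector $-u$ is the unit tangent of the trajectory, so that $\int|\dot u|\,dt$ is its total curvature. Small rapid oscillations can make it much larger than the net winding. The upper bound below is a form of the classical Kantorovich inequality. The point is that it can be nearly saturated along a whole arc.

**Proposition 5.1.** For all $\kappa>1$ and $T>0$,

$$\sup_{u\in\mathcal U_\kappa(H)}\int_0^T|\dot u|\,dt=\frac{\kappa-1}{2\sqrt\kappa}\,T .$$

**Proof.** Normalize $\Phi$ so that $I\le\nabla^2\Phi\le\kappa I$. With $A=\nabla^2\Phi(x(t))$ and $\beta=\langle Au,u\rangle$, we have $\dot u=u-Au/\beta$. From $(\kappa I-A)(A-I)\ge0$, we get

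$$|\dot u|^2\le(\kappa-\beta)(\beta-1)/\beta^2\le(\kappa-1)^2/(4\kappa).$$

The last inequality is an equality for $\beta=2\kappa/(\kappa+1)$.

For the lower bound, we work in the plane. Fix this value of $\beta$ and set $c=\sqrt{(\kappa-\beta)(\beta-1)}$. Let $Z$ be a triangular wave with period $\epsilon$, mean zero, and slopes $\pm c$. At the points $(\xi,0)$, prescribe the value $(\beta-1)\xi^2/2$ and the gradient $((\beta-1)\xi,Z(\xi))$. These data satisfy (2) with $M=\kappa-1$, because

$$(\beta-1)^2+c^2=(\beta-1)(\kappa-1).$$

Extend them by Theorem 2.1, add $|\cdot|^2/2$, and mollify with radius $\epsilon^2$. We obtain $\Phi\in\mathcal F_\kappa(\mathbb R^2)$ such that

$$\nabla\Phi(\xi,\zeta)=(\beta\xi,Z(\xi))+O(\epsilon^2+|\zeta|).$$

Set $\xi(s)=e^{-\beta s}$ and $\zeta(s)=-\int_0^sZ(\xi(s'))\,ds'$. Since $Z$ has a primitive of size $O(\epsilon^2)$, an integration by parts gives $\zeta=O(\epsilon^2)$ on bounded intervals. So, $(\xi,\zeta)$ solves (SD) up to an error $O(\epsilon^2)$. By the Gronwall lemma, the exact solution from $(1,0)$ stays within $O(\epsilon^2)$ of it.

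Along the exact solution, the gradient therefore has norm $\beta\xi(s)+O(\epsilon)$ and argument

$$Z(\xi(s))/(\beta\xi(s))+O(\epsilon^2).$$

The time interval $[0,T]$ of (SDC) corresponds to $\xi$ decreasing from $1$ to $e^{-T}+O(\epsilon)$. Between two consecutive corners of $Z$, the argument changes in absolute value by $c\epsilon/(2\beta\xi)+O(\epsilon^2)$. As $\epsilon\to0$, the sum of these changes tends to

$$\frac c\beta\int_{e^{-T}}^1\frac{d\xi}{\xi}=\frac{\kappa-1}{2\sqrt\kappa}\,T .\qquad\square$$

## 6. Nonsmooth Case

Let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be closed, proper, and convex, and let $x(\cdot)$ solve

$$\dot x(s)+\partial\Phi(x(s))\ni0. \tag{15}$$

We recall some facts from Ref. 16, Theorems 3.1 and 3.2. The solution is determined by its initial point. The functions $x$ and $\Phi\circ x$ are locally Lipschitz on $(0,+\infty)$. At every $s>0$, their right derivatives are $-g(s)$ and $-|g(s)|^2$, where $g(s)$ is the element of least norm in $\partial\Phi(x(s))$. Finally, $g$ is right-continuous and $|g|$ is nonincreasing.

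Our last result describes $g$ from the left. We say that $\gamma:[0,+\infty)\to\mathbb S$ has *finite energy* if it is locally absolutely continuous and $\gamma'\in L^2$.

**Theorem 6.1.**

(i) Let $s^*>0$, and suppose that $\ell=\lim_{s\uparrow s^*}|g(s)|>0$. Then, there exists a curve $\gamma$ of finite energy such that, as $\sigma\to+\infty$,

$$g(s^*-e^{-\sigma})=\ell\gamma(\sigma)+o(1),\qquad e^{\sigma}\,[x(s^*-e^{-\sigma})-x(s^*)]=\ell\gamma(\sigma)+o(1). \tag{16}$$

(ii) Conversely, let $\gamma$ have finite energy. Then, there exist a Lipschitz convex function $\Phi$, with $\Phi(0)=0$ and $\Phi\ge|\cdot|$, and a solution of (15) which reaches $0$ at a time $s^*>0$ and satisfies (16) with $\ell=1$.

**Proof.** (i) For $s\in[s^*/2,s^*)$, set

$$y=x(s)-x(s^*),\qquad f=\Phi(x(s))-\Phi(x(s^*))=\int_s^{s^*}|g|^2 .$$

By convexity, $0<f\le\langle g,y\rangle$ for every such $s$. Hence, Lemma 3.1 applies with $\lambda=1$. From $f/|g|\le r\le\int_s^{s^*}|g|$, we get $r\sim\ell(s^*-s)$ and $m\to\ell$. Since $\langle g,w\rangle\ge m$ and $|g|\to\ell$, it follows that $g-\ell w\to0$.

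We have $m/r\le\dot\tau\le|g|/r$, so that $\tau$ is a locally bi-Lipschitz change of variable. By (3), the curve $\widehat w=w\circ\tau^{-1}$ satisfies

$$\int|\widehat w'|^2d\tau\le\log[m(s^*/2)/\ell]<+\infty .$$

In particular, it is uniformly continuous. As $\tau(s^*-e^{-\sigma})=\sigma-\log\ell+o(1)$, we obtain (16) with $\gamma(\sigma)=\widehat w(\sigma-\log\ell)$ for large $\sigma$. We extend $\gamma$ by a constant to the remaining values of $\sigma$.

(ii) Set

$$\bar\gamma(\sigma)=\int_\sigma^{\sigma+1}\gamma,\qquad Q(\sigma)=\int_\sigma^{\sigma+1}|\gamma'|^2 .$$

Then, $|\bar\gamma-\gamma|^2\le Q$, $|\bar\gamma'|^2\le Q$, and $Q\to0$. For large $\sigma$, the curve $v=\bar\gamma/|\bar\gamma|$ is thus of class $\mathscr C^1$, with $|v'|^2\le4Q$ and $v-\gamma\to0$. With $\delta=1/12$, define

$$q(\sigma)=e^{-\delta\sigma}+9\int_0^\infty e^{-\delta|\sigma-\rho|}|\gamma'(\rho)|^2d\rho,\qquad t(\sigma)=-\int_\sigma^\infty q .$$

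The function $q$ is integrable, tends to $0$, and satisfies $|q'|\le\delta q$ and $q\ge8Q$. So, Lemma 4.1(ii) applies on some interval $[\sigma_0,+\infty)$.

Define $X,G,F$ on this interval by (7), with $S=+\infty$. By (8)–(10), $D\ge0$ for all pairs of parameters. Since $t\le0$, we also have $F\ge|X|$. Let

$$\Phi(z)=\max\Bigl\{|z|,\ \sup_{\sigma\ge\sigma_0}\bigl[F(\sigma)+\langle G(\sigma),z-X(\sigma)\rangle\bigr]\Bigr\}.$$

This function is convex, with $\Phi(X)=F$ and $G\in\partial\Phi(X)$. It is Lipschitz because $G$ is bounded, and $\Phi(0)=0$ by continuity.

Introduce the time $s(\sigma)=\int_{\sigma_0}^\sigma e^{t(\rho)-\rho}d\rho$ and its finite limit $s^*$. Then, $dX/ds=-G$. Therefore, $X$, as a function of $s$ and continued by $0$ after $s^*$, solves (15). Since $s^*-s(\sigma)\sim e^{-\sigma}$ and $\gamma$ is uniformly continuous, the first relation in (16) holds with $\ell=1$. The second then follows from part (i). $\square$

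**Example 6.1. Spiral into a Sharp Minimum.** In the plane, let $\gamma(\sigma)$ have argument $(1+\sigma)^\nu$. If $0<\nu<1/2$, this curve has finite energy. Theorem 6.1(ii) gives a trajectory that reaches a sharp minimum in finite time, with speed at least $1$, after infinitely many turns. It has no left derivative at the time of arrival. On the other hand, the Cauchy–Schwarz inequality shows that the argument of any planar curve of finite energy is $o(\sqrt\sigma)$. By Theorem 6.1(i), no exponent $\nu\ge1/2$ can occur while the speed stays bounded away from zero.
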